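# THE SIZE OF EXACT LINEAR PROGRAMS FOR THE DISCRETE LAYOUT PROBLEM

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask for which arrangements of $n$ sites the discrete layout problem can be solved, for all flows, by a small linear program (LP) whose constraints depend only on the sites. Let $k$ be the least number of sites whose removal leaves distances of the form $a_u+b_v$. An LP with $n^{k+2}$ inequalities always exists. Our main result is a converse for *every* symmetric distance matrix with two distinct values: $2^{\Omega(k^{1/27})}$ inequalities are necessary. Thus the convex hull of the copies of a graph has an LP description of quasi-polynomial size if and only if deleting polylogarithmically many vertices leaves a complete or an edgeless graph.

We also treat three other cases. Any $n$ sites in a normed space of fixed dimension, with distances within a factor $2^L$ of each other, require $2^{\Omega((n/(L\log n))^{1/4})}$ inequalities. Any matrix of $L$-bit integers has a *subset* of sites that requires $2^{\Omega((k/L)^{1/25})}$. If the LP must also handle fixed assignment costs, any real matrix requires $2^{\Omega(\sqrt k)}$. No complexity assumption is used.

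---

Assigning stations to predetermined sites so as to minimize flows times distances is a Quadratic Assignment Problem (QAP). In practice the sites lie along an aisle, around a loop or on a floor, and one may hope that this structure makes the problem easy whatever the flows are.

Bozer and Rim (1989) pursued this idea for sites on a one-way loop. They took the distances between *stations* as decision variables and described the loop by $O(n^3)$ linear constraints in which the flows do not appear. They asserted that the resulting LP is exact. As explained in Section 2, this cannot hold for large $n$. Their approach can, however, be tried for any arrangement of sites, and it is natural to ask where it succeeds.

It succeeds when all travel passes through a hub, since the layout problem is then a linear assignment problem. It also survives a few exceptional sites. In each of the four settings listed in the abstract, we show that these are essentially the only possibilities.

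## 1. PROBLEM DESCRIPTION AND APPLICATIONS

Let $R=(r_{uv})$ be the distance matrix of $n\ge4$ sites. Diagonal entries are ignored throughout. A *layout* $S$ is a bijection that assigns a site $s(i)$ to each station $i$. Its station distance matrix $D(S)=(d_{ij})$ is given by $d_{ij}=r_{s(i)s(j)}$, and its cost under a flow matrix $F=(f_{ij})$ is $\sum f_{ij}d_{ij}$. The *layout polytope* is
$$P(R)=\operatorname{conv}\{D(S): S\text{ is a layout}\}.$$

An *exact LP* for $R$ is a system of linear constraints, in the $d_{ij}$ and any auxiliary variables, over which the minimum of $\sum f_{ij}d_{ij}$ equals the optimal layout cost for every $F\ge0$. The constraints may depend on $R$ in any way, but not on $F$. The *size* of the LP is its number of inequalities.

The sum of the $d_{ij}$ is the same for all layouts. After this equation is added, an exact LP projects onto $P(R)$. Hence the least possible size is the *extension complexity* of $P(R)$, that is, the least number of inequalities describing a polyhedron that projects onto it. We denote it by $\operatorname{xc}(R)$.

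We call $R$ a *sum matrix* if $r_{uv}=a_u+b_v$ for all $u\ne v$. This is the case of travel through a hub. Let $k(R)$ be the least number of sites whose deletion leaves a sum matrix. Theorem 1 gives $\operatorname{xc}(R)\le n^{k(R)+2}$. The lower bounds are collected in Table I, where $L\ge1$. Implied constants are absolute, and each bound is asserted once the quantity in its exponent exceeds a constant.

**Table I.** Lower bounds on the size of an exact LP.

| Distances | Problem to be solved | Lower bound | Theorem |
|---|---|---|---|
| Metric with covering constant $\Gamma$ (Section 3.2) and distance ratio at most $2^L$ | layout on all sites | $2^{\Omega((n/(\Gamma^2L\ln n))^{1/4})}$ | 2 |
| Symmetric, two values | layout on all sites | $2^{\Omega(k^{1/27})}$ | 3 |
| Integers of magnitude at most $2^L$ | layout on some subset of the sites | $2^{\Omega((k/L)^{1/25})}$ | 4 |
| Arbitrary reals | layout with fixed assignment costs | $2^{\Omega(\sqrt k)}$ | 5 |

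The first row covers single aisles, bidirectional loops, and arbitrary sites on a floor with Euclidean or rectilinear travel. The second covers models in which two sites are either adjacent or not. Since flows and distances play the same role in the QAP, it also covers the problem of finding a cheapest copy of a prescribed graph in a weighted complete graph. The graph may be a matching, a tour, a tree of given shape, a grid, or any other graph.

## 2. LITERATURE REVIEW

Liberatore (2002) showed that the circular layout problem with equally spaced sites is NP-hard. That no small LP solves it follows from later work. On a one-way loop of length $C$, the quantity $(d_{ij}+d_{jn}-d_{in})/C$ equals 0 or 1 according to the order in which stations $i$ and $j$ follow station $n$. Hence $P(R)$ projects onto the linear ordering polytope on $n-1$ elements. That polytope has extension complexity at least $1.5^{\lfloor (n-1)/2\rfloor}$ (Maksimenko 2017; Davis-Stober et al. 2018). Theorem 5 of Bozer and Rim (1989) therefore fails for large $n$.

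Yannakakis (1991) related the size of an LP to nonnegative matrix factorization. Fiorini et al. (2015) proved superpolynomial bounds for the cut and traveling salesman polytopes, and Rothvoss (2017) proved an exponential bound for the matching polytope. Aurora and Tiwary (2020) considered the general QAP polytope, in which neither matrix is fixed. These results concern particular polytopes. Our bounds have smaller exponents, but they hold for a matrix that we are not free to choose.

Convex hulls of orbits such as $P(R)$ were studied by Barvinok and Vershik (1988) and Onn (1993). The closest precedent we know for the form of Theorem 3 is due to Papadimitriou and Yannakakis (1982). They related the NP-hardness of finding a spanning tree of prescribed shape to a vertex deletion parameter of that shape.

Fourier analysis of nonnegative factors was used for LP lower bounds by Chan et al. (2016), and for random instances by Brown-Cohen and Raghavendra (2019). Lemma 2 below is the standard level-two inequality (O'Donnell 2014). Its application to both factors in Lemma 3 follows an argument from communication complexity (Girish, Raz and Tal 2021).

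We will use the following known facts. Here $M_m$ is the convex hull of the matchings of the complete graph $K_m$, with $m$ even.

- **(F1)** Extension complexity does not increase on passing to a face or an affine image. It is at least the dimension of the polytope.
- **(F2)** Let a polytope have extension complexity $N$. Given affine functions $\ell_\sigma$ that are nonnegative on it and points $D_x$ in it, the matrix $(\ell_\sigma(D_x))$ is a sum of at most $N+1$ nonnegative matrices of rank one (Yannakakis 1991).
- **(F3)** A polytope $K$ with $M_m\subseteq K\subseteq(1+\varepsilon)M_m$ has extension complexity $2^{\Omega(\min\{m,1/\varepsilon\})}$ (Rothvoss 2017, building on Braun and Pokutta 2015). In particular, $M_m$ has extension complexity $2^{\Omega(m)}$.
- **(F4)** The polytope $\operatorname{conv}\{xx^T:x\in\{0,1\}^m\}$ has extension complexity at least $1.5^m$ (Kaibel and Weltge 2015).
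- **(F5)** A polynomial $h$ of degree two on $\{-1,1\}^m$ satisfies $\|h\|_q\le(q-1)\|h\|_2$ for $q\ge2$, with norms taken under the uniform distribution (O'Donnell 2014, Chapter 9).

## 3. THE SIZE OF AN EXACT LINEAR PROGRAM

We first derive an inequality that holds for every distance matrix. We then apply it to sites in bounded dimension, to matrices with two values, and to general matrices.

### 3.1. Sum Matrices and Couplings

**Theorem 1.** For every real matrix $R$, $\operatorname{xc}(R)\le n^{k(R)+2}$.

*Proof.* Let $k=k(R)$. There are at most $n^k$ ways to place stations on the $k$ exceptional sites. For each of them, $D(S)$ is an affine function of the assignment matrix of the other stations. Thus $P(R)$ is the convex hull of at most $n^k$ affine images of an assignment polytope. As in Balas (1998), represent each image by a nonnegative matrix whose row and column sums all equal one multiplier, and let the multipliers sum to one. Each matrix needs at most $n^2$ inequalities. ■

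For four distinct sites, define the *coupling*
$$J(u,u';v,v')=r_{uv}-r_{uv'}-r_{u'v}+r_{u'v'}. \tag{1}$$
Adding a sum matrix to $R$ changes no coupling.

**Lemma 1.** A matrix on at least four sites is a sum matrix if and only if all its couplings vanish. Consequently, every maximal family of disjoint quadruples with nonzero coupling has at least $(k(R)-3)/4$ members.

*Proof.* See Appendix.

For a function $\alpha$ on $\{-1,1\}^m$, let $\hat\alpha(p,q)=\mathbb E[\alpha(x)x_px_q]$, where $x$ is uniform.

**Lemma 2.** If $0\le\alpha\le K$ and $\mathbb E\alpha=1$, then $\sum_{p<q}\hat\alpha(p,q)^2\le e^2(1+\ln K)^2$.

*Proof.* See Appendix.

From now on, let
$$\lambda=\lambda(R)=1+\ln(2\operatorname{xc}(R)+2).$$
Given disjoint pairs of stations $(a_p,b_p)$, $p=1,\dots,m$, define the linear functions
$$z_{pq}=d_{a_pa_q}-d_{a_pb_q}-d_{b_pa_q}+d_{b_pb_q},\qquad p<q.$$
In any layout, $z_{pq}$ is the coupling of the four sites occupied by these stations.

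**Lemma 3.** Let $\mathcal F$ be the set of layouts whose matrices lie on some face of $P(R)$, possibly $P(R)$ itself. Suppose $\mathcal F$ is closed under interchanging $a_p$ and $b_p$, for each $p$. Let $I$ be a set of pairs $p<q$ such that $|z_{pq}|\le\kappa$ throughout $\mathcal F$. Then every $S_0\in\mathcal F$ satisfies
$$\sum_{(p,q)\in I}|z_{pq}(S_0)|\le20\,\kappa\lambda^2\sqrt{m|I|\ln n}. \tag{2}$$

*Proof.* We may assume $\kappa>0$ and $I\ne\emptyset$. Put $c=\kappa\sqrt{6m|I|\ln n}$ and choose independent uniform signs $\xi_{pq}$. For a fixed layout in $\mathcal F$, Hoeffding's inequality shows that $|\sum_I\xi_{pq}z_{pq}|>c$ with probability at most $2n^{-3m}$. The $2m$ stations have at most $n^{2m}$ placements. Hence we can fix the signs so that
$$\Big|\sum_I\xi_{pq}z_{pq}\Big|\le c\quad\text{throughout }\mathcal F. \tag{3}$$

For $\sigma\in\{-1,1\}^m$, interchanging the pairs with $\sigma_p=-1$ multiplies $z_{pq}$ by $\sigma_p\sigma_q$. By (3), the affine function
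$$\ell_\sigma=1-c^{-1}\sum_I\xi_{pq}\sigma_p\sigma_qz_{pq}$$
takes values in $[0,2]$ on the face. Let $S_x$ be obtained from $S_0$ by interchanging the pairs with $x_p=-1$. By (F1) and (F2),
$$\ell_\sigma(S_x)=1-c^{-1}\sum_I\xi_{pq}z_{pq}(S_0)\,\sigma_p\sigma_qx_px_q=\sum_i\rho_i\,\alpha_i(\sigma)\beta_i(x). \tag{4}$$
The last sum has at most $\operatorname{xc}(R)+1$ terms, each $\rho_i$ is positive, and $\alpha_i,\beta_i$ are nonnegative with mean one.

Averaging (4) gives $\sum\rho_i=1$. Since (4) never exceeds 2, and the maxima of $\alpha_i$ and $\beta_i$ are at least 1, both functions are bounded by $2/\rho_i$. Compare the coefficients of $\sigma_p\sigma_qx_px_q$ in (4), and apply the Cauchy–Schwarz inequality and Lemma 2:
$$c^{-1}\sum_I|z_{pq}(S_0)|\le\sum_i\rho_i\sum_{p<q}|\hat\alpha_i(p,q)\hat\beta_i(p,q)|\le e^2\sum_i\rho_i\big(1+\ln(2/\rho_i)\big)^2.$$
The function $(1+\ln t)^2$ is increasing and concave for $t\ge1$, so the last expression is at most $e^2\lambda^2$. Since $e^2\sqrt6<20$, (2) follows. ■

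Note that (3) holds for all placements in $\mathcal F$. We therefore need not force the stations onto the sites we have in mind, which in general cannot be done without fixed assignment costs.

**Corollary 1.** Let all couplings of $R$ have magnitude at most $\kappa$. Let $J$ be the coupling of four distinct sites drawn at random from any given set of $t\ge4$ sites. Then

(a) $\mathbb E|J|=O(\kappa\lambda^2\sqrt{\ln n/t})$;

(b) if $R$ is a 0–1 matrix, $\Pr(J\ne0)=O(\lambda^4\ln n/t)$.

*Proof.* Place $m=\lfloor t/2\rfloor$ pairs of stations at random in the given set, and apply Lemma 3 with $\mathcal F$ equal to all layouts. For (a), let $I$ contain all pairs. For (b), take $\kappa=2$ and let $I$ contain the pairs with $z_{pq}\neq0$ in this placement. Then (2) gives $|I|=O(\lambda^4m\ln n)$. In both cases, divide by $\binom m2$ and take expectations. ■

### 3.2. Sites in Bounded Dimension

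We say that a metric $R$ has *covering constant* $\Gamma$ if, for every $\theta$, each set of sites of diameter at most $\theta$ can be split into at most $\Gamma$ parts of diameter at most $\theta/8$. One may take $\Gamma=16$ for a bidirectional loop. For any norm on $\mathbb R^d$, the usual volume argument gives $\Gamma=33^d$.

**Theorem 2.** Let $R$ be a metric with covering constant $\Gamma$ whose largest distance is at most $2^L$ times its smallest, where $L\ge1$. Then
$$\operatorname{xc}(R)\ge2^{\Omega((n/(\Gamma^2L\ln n))^{1/4})}.$$

*Proof.* Let $S_0$ maximize the sequence $(d_{12},d_{34},d_{56},\dots)$ lexicographically, with values $\theta_1\ge\theta_2\ge\cdots$. There are $T\ge\lfloor n/2\rfloor/(L+1)$ consecutive terms $\theta_{h+1},\dots,\theta_{h+T}$ lying in $[\theta/2,\theta]$, where $\theta=\theta_{h+1}$.

The layouts that attain $\theta_1,\dots,\theta_h$ form a face $\mathcal F$. It is closed under all permutations of the stations numbered above $2h$. In every layout of $\mathcal F$, any two of these stations are within distance $\theta$, since otherwise relabeling would give a larger sequence. Their couplings therefore have magnitude at most $2\theta$.

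Split the sites that these stations occupy in $S_0$ into at most $\Gamma$ parts of diameter at most $\theta/8$. Among the $T$ pairs there are $m\ge T/\Gamma^2$ pairs $(a_p,b_p)$ with all $a_p$ in one part and all $b_p$ in one part. For these pairs,
$$z_{pq}(S_0)\le2\cdot\frac\theta8-2\Big(\frac\theta2-\frac\theta8\Big)=-\frac\theta2.$$
Lemma 3, with $I$ containing all pairs, gives $m=O(\lambda^4\ln n)$. The theorem follows. ■

### 3.3. The Two-Distance Layout Problem

Suppose now that $R$ is symmetric and takes two values. After an affine change of these values, $R$ is the adjacency matrix of a graph $H$, and we write $P(H)$ and $\operatorname{xc}(H)$. Replacing $H$ by its complement does not change $\operatorname{xc}(H)$. Let $\tau(H)$ be the least number of vertices whose deletion leaves a complete or an edgeless graph. Then $k(R)\le\tau(H)$.

Since both values occur, some vertex has both a neighbor and a non-neighbor. Keeping station 1 there and permuting the others shows that $P(H)$ has dimension at least $n-2$. By (F1),
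$$\ln n\le\lambda. \tag{5}$$

We proceed in two steps. First, Corollary 1 shows that if the LP is small, then $H$ or its complement is sparse. Second, we obtain a matching polytope from any sparse graph that has many disjoint edges.

**Lemma 4.** There is a positive integer $g=O(\lambda^5)$ for which one of $H$ and its complement has the following property: every vertex set $X$ spans at most $g|X|$ edges.

*Proof.* See Appendix.

**Lemma 5.** Let $X$ be the set of vertices of a graph $G$ whose degree exceeds a given number. Then both $G[X]$ and $G-X$ have extension complexity at most $\operatorname{xc}(G)$.

*Proof.* The layouts maximizing $\sum_{i\le|X|}\sum_jd_{ij}$ are exactly those that place the first $|X|$ stations on $X$. Project this face onto those stations, or onto the remaining ones, and use (F1). ■

Let $U_b$ be a path on two vertices with $b$ new leaves attached to each of them. Let $V_b$ be a path on three vertices with $b$ new leaves attached to each of them. We write $A\subseteq G$ if $G$ has a subgraph, not necessarily induced, that is isomorphic to $A$. Disjoint union is denoted by $+$.

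Let $\nu_b(G)$ be the largest $t$ with $tU_b\subseteq G$. Thus $\mu(G)=\nu_0(G)$ is the size of a maximum matching. The next lemma is the central step of the proof.

**Lemma 6.** Let $G$ have at most $n$ vertices, let $B\ge1$ be an integer, and let $m\ge2$ be even. If
$$\mu(G)>(2B+2)\,\nu_B(G)+5B^2m^2, \tag{6}$$
then $M_m$ has extension complexity at most $\operatorname{xc}(G)+n^2$.

*Proof.* Number the graphs
$$U_B,\ V_{B-1},\ U_{B-1},\ V_{B-2},\ \dots,\ V_0,\ U_0$$
as $\Pi_0,\Pi_1,\dots,\Pi_{2B}$. Start from the graph $A_{-1}$ with no vertices. Define $A_j=A_{j-1}+t_j\Pi_j$, where $t_j$ is as large as possible subject to $A_j\subseteq G$. Thus $t_0=\nu_B(G)$.

Suppose that $t_j<m^2$ for all $j\ge1$. Then $A_{2B}$ has at most $(2B+2)\nu_B(G)+5B^2m^2$ vertices. A copy of it meets every edge of $G$, because $A_{2B}+U_0\not\subseteq G$. This contradicts (6). Hence, for some $j\ge1$, the graph $A=A_{j-1}$ satisfies
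$$A+m^2\Pi_j\subseteq G,\qquad A+\Pi_{j-1}\not\subseteq G. \tag{7}$$

Let $Q=\{y:0\le y\le D\text{ for some }D\in P(G)\}$, with one coordinate for each unordered pair of stations. Its extension complexity is at most $\operatorname{xc}(G)+n^2$. Its vertices are the incidence vectors of the graphs $Y$ on the stations with $Y\subseteq G$.

We obtain a face of $Q$ by declaring some edges *required* ($y=1$), some *optional*, and all others absent ($y=0$). In both cases below, we require a copy of $A$ on stations used for nothing else. We also introduce *core* stations, each with required edges to $b$ leaves of its own. The first part of (7) will show that enough stations are available.

*Case 1: $\Pi_j=U_b$ and $\Pi_{j-1}=V_b$.* Take core stations $v_1,\dots,v_m$, and make all edges between them optional. Two adjacent optional edges would yield $A+V_b\subseteq G$, contrary to (7). Conversely, every matching yields a subgraph of $A+mU_b$, and is therefore feasible. The face is a copy of $M_m$.

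*Case 2: $\Pi_j=V_b$ and $\Pi_{j-1}=U_{b+1}$.* Here the core cannot contain a path on four vertices. Indeed, its two end vertices would serve as additional leaves of its two middle vertices, giving $A+U_{b+1}\subseteq G$.

Take core stations $v_1,\dots,v_m$, and three further core stations $c_e,w_e,w'_e$ for each edge $e=\{p,q\}$ of $K_m$. Require $w_ew'_e$. Make $c_ev_p$, $c_ev_q$ and $c_ew_e$ optional.

If $c_ew_e$ is present, then $c_ev_p$ is not, since $w'_e,w_e,c_e,v_p$ would be a path. The same holds for $c_ev_q$. Hence the inequalities
$$y(c_ev_p)+y(c_ev_q)+2y(c_ew_e)\le2 \tag{8}$$
are valid. Pass to the face on which they all hold at equality. At a vertex of this face, each $c_e$ is joined within the core either to $w_e$ alone, or to both $v_p$ and $v_q$. Call $e$ *active* in the second event.

Two active edges $e=\{p,q\}$ and $e'=\{q,q'\}$ would give the path $v_p,c_e,v_q,c_{e'}$. So the active edges form a matching. Conversely, activate any matching. The core then consists of at most $\binom m2+m\le m^2$ disjoint paths, each with at most three vertices. The whole graph is a subgraph of $A+m^2V_b$, and is feasible by (7). Keeping one coordinate $y(c_ev_p)$ for each $e$ therefore projects the face onto $M_m$.

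In both cases, (F1) completes the proof. ■

**Theorem 3.** For every graph $H$ on $n$ vertices,
$$2^{\Omega(\tau(H)^{1/27})}\le\operatorname{xc}(H)\le n^{\tau(H)+2}.$$
In particular, every symmetric matrix $R$ with two values has $\operatorname{xc}(R)\ge2^{\Omega(k(R)^{1/27})}$.

*Proof.* The upper bound follows from Theorem 1. For the lower bound, we may assume that $H$ itself has the property in Lemma 4. Put $\mu=\mu(H)$, so that $\tau(H)\le2\mu$.

By (F3) and (5), there is an even $m=O(\lambda)$ for which the extension complexity of $M_m$ exceeds $\operatorname{xc}(H)+n^2$. Lemma 6 then gives
$$\mu(G)\le(2B+2)\,\nu_B(G)+5B^2m^2\qquad\text{for all }B\ge1, \tag{9}$$
both for $G=H$ and for every graph $G$ obtained from $H$ by repeated use of Lemma 5.

Let $X$ be the set of vertices of degree greater than $2g$, and let $H_1=H[X]$. The central edge of every copy of $U_{2g}$ lies in $H_1$. Taking $B=2g$ in (9), we get
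$$\mu\le6g\,\mu(H_1)+20g^2m^2. \tag{10}$$

We next bound the size of $H_1$. Let $Z$ be the vertex set of a maximum matching of $H$. All neighbors of a vertex outside $Z$ lie in $Z$. Counting the edges spanned by $X\cup Z$ gives
$$2g\,|X\setminus Z|\le g\,(|X\setminus Z|+|Z|).$$
Thus $|X|\le4\mu$, and $H_1$ has at most $4g\mu$ edges.

Put $B'=96g^2$. At most $\mu/(12g)$ vertices have degree greater than $B'$ in $H_1$. Deleting them leaves a graph $H_2$ with $\nu_{B'}(H_2)=0$. Applying (9) to $H_2$ gives
$$\mu(H_1)\le\frac{\mu}{12g}+5B'^2m^2. \tag{11}$$
By (10) and (11), $\mu\le\mu/2+O(g^5m^2)$. Therefore $\tau(H)=O(g^5m^2)=O(\lambda^{27})$. ■

**Corollary 2.** A family of graphs has exact LPs of size $2^{(\log n)^{O(1)}}$ if and only if its members satisfy $\tau(H)\le(\log n)^{O(1)}$.

*Proof.* Immediate from Theorem 3. ■

Polynomial size does not force $\tau(H)$ to be bounded. Kaibel, Pashkovich and Theis (2012) give an LP of polynomial size for matchings with $\lfloor\log n\rfloor$ edges.

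### 3.4. Arbitrary Distances

We now allow asymmetric matrices with any number of values. Many structural conditions on distances, including circularity, continue to hold when sites are removed. A formulation based on such a condition must then work for every subset of the sites. The next theorem applies to this situation.

**Theorem 4.** Let $R$ have integer entries of magnitude at most $2^L$, where $L\ge1$. Then the restriction $R'$ of $R$ to some subset of the sites satisfies
$$\operatorname{xc}(R')\ge2^{\Omega((k(R)/L)^{1/25})}.$$

*Proof.* Repeatedly remove four sites whose coupling has the largest magnitude among the sites that remain. These magnitudes do not increase. By Lemma 1, at least $(k(R)-3)/4$ of them lie between 1 and $2^{L+2}$. Hence $T=\Omega(k(R)/L)$ consecutive ones agree within a factor of two.

Let $R_0$ be the restriction of $R$ to these $T$ quadruples. After scaling, all its couplings have magnitude at most 1, and each of the $T$ quadruples has a coupling of magnitude at least $1/2$.

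Let $m$ be the largest even integer not exceeding $\gamma T^{1/25}$, where $\gamma>0$ is a small constant, and put $\eta=m^{-2}$. We may assume that $T$ is large, so that $\ln(4T)\le m$. If $\lambda(R_0)>m$, we take $R'=R_0$. Otherwise, by Corollary 1(a), the mean magnitude of a coupling of $R_0$ is at most
$$\delta=O(m^{5/2}T^{-1/2})=O(\gamma^{25/2}m^{-10}).$$

Fix sites $u',v'$ for which the numbers $w_{uv}=J(u,u';v,v')$ have mean magnitude at most $\delta$. On the other sites, $W=(w_{uv})$ differs from $R_0$ by a sum matrix, so it has the same couplings. Also, $|w_{uv}|\le1$. At least $T-2$ of the quadruples avoid $u'$ and $v'$. In each of them choose an ordered pair $(u,v)$ that maximizes $|w_{uv}|$. By (1), this maximum is at least $1/8$.

Select $2m^4$ of these pairs at random. At most $16T^2\delta/\eta$ entries of $W$ exceed $\eta$ in magnitude. The expected number of them joining two different selected pairs is $O(m^8\delta/\eta)$, which is less than 1 for small $\gamma$. Fix a selection in which there are none.

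Among the selected pairs, $m^2$ have their values $w_{uv}$ in a common interval of length $\eta$. Let $R'$ be the restriction to these $2m^2$ sites. Changing the sign of the matrix if necessary, we may assume that the values lie in $[\omega,\omega+\eta]$, where $\omega\ge1/8$. Thus, on these sites, entries of $W$ within a pair have magnitude at most $\omega+\eta$, and all other entries have magnitude at most $\eta$.

For stations $i<j\le m$, let $x_{ij}$ be the average of
$$d_{ij}-d_{ij'}-d_{i'j}+d_{i'j'}$$
over distinct stations $i',j'>m$. This is a linear function on $P(R')$. Being an average of couplings, it can be evaluated with $W$ in place of $R'$. Each row and each column of $W$ has at most one entry of magnitude above $\eta$. Hence each of the last three terms has average magnitude at most $\eta+1/(2m^2-m-1)\le2\eta$, and
$$|x_{ij}-w_{s(i)s(j)}|\le6\eta\quad\text{in every layout}. \tag{12}$$

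By (12), every layout satisfies $x\le\omega\chi+7\eta\mathbf 1$ for the incidence vector $\chi$ of some matching of $K_m$. Conversely, for every perfect matching $\chi$, some layout satisfies $x\ge\omega\chi-7\eta\mathbf 1$: place each matched pair of stations $i<j$ on one of the ordered pairs $(u,v)$. Let
$$K=\{y\ge0:\ \omega y\le x(D)+7\eta\mathbf 1\text{ for some }D\in P(R')\}.$$
Then $M_m\subseteq K$, and every point of $K$ is dominated by a point of $M_m+112\eta\mathbf 1$. The vector $\mathbf 1$ is a sum of $m-1$ perfect matchings, so $K\subseteq(1+112/m)M_m$. The extension complexity of $K$ is at most $\operatorname{xc}(R')+m^2$. By (F3), $\operatorname{xc}(R')\ge2^{\Omega(m)}$. ■

Lastly, suppose that placing station $i$ at site $u$ incurs a fixed cost, which is part of the input like the flows. An exact LP must then describe the convex hull $P^+(R)$ of the pairs consisting of the assignment matrix of $S$ and $D(S)$. This case is simpler, and needs no restriction on the distances.

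**Theorem 5.** For every real matrix $R$, the extension complexity of $P^+(R)$ lies between $2^{\Omega(\sqrt{k(R)})}$ and $n^{k(R)+2}$.

*Proof.* The construction in Theorem 1 also describes $P^+(R)$. For the lower bound, Lemma 1 provides $\binom m2$ disjoint quadruples with nonzero coupling, where $m=\Omega(\sqrt{k(R)})$. We may assume $m\ge3$. Index the quadruples by the pairs $p<q\le m$. From the quadruple $(u,u';v,v')$ with index $(p,q)$, give $(u,u')$ to $p$ and $(v,v')$ to $q$.

Each index $p$ now owns $m-1$ pairs of sites, say $(u_t,u'_t)$, with $t$ read cyclically. Allow a station $a_t$ only at $u_t$ or $u'_t$, and a station $a'_t$ only at $u'_t$ or $u_{t+1}$. Fix all remaining stations. These conditions set assignment variables to zero, so they define a face.

The allowed assignments for $p$ form an even cycle, which has two perfect matchings. Either every $a_t$ is at $u_t$, or every $a_t$ is at $u'_t$. Let $x_p\in\{0,1\}$ be an assignment variable that indicates the second event. The distance from the station choosing between $u,u'$ to the station choosing between $v,v'$ is an affine function of $x_p$ and $x_q$, plus $J(u,u';v,v')\,x_px_q$. Since the coupling is nonzero, the face maps affinely onto the polytope in (F4). ■

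## 4. CONCLUSIONS

We have examined when the geometry of the sites alone allows the layout problem to be written as a small LP. For symmetric matrices with two values, the logarithm of the smallest size is polynomially related to $k(R)$, up to a factor of $\log n$. The same holds for all real matrices when fixed costs are allowed. It holds for the hardest subset of sites of an integer matrix, up to a further factor depending on the bit length. Sites on a floor or a bidirectional loop, with polynomially bounded distance ratios, always require $2^{n^{\Omega(1)}}$ inequalities.

One case remains open. For a general matrix without fixed costs, Theorem 4 concerns a subset of the sites, and we have not proved a corresponding bound for the full set. We also do not know whether the dependence on $L$ can be removed, and the exponents have not been optimized. Finally, the results concern LPs whose constraints are independent of the flows. They do not exclude procedures that exploit the structure of the flows or generate constraints as needed.

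## Appendix

**Proof of Lemma 1.** The couplings of a sum matrix vanish by (1). Conversely, suppose all couplings vanish. Then $\Delta(u,u')=r_{uv}-r_{u'v}$ does not depend on $v\notin\{u,u'\}$. Choosing $v$ outside three given sites shows that
$$\Delta(u,u')+\Delta(u',u'')=\Delta(u,u'').$$
Hence $\Delta(u,u')=a_u-a_{u'}$ for some numbers $a_u$. Then $r_{uv}-a_u$ is the same for all $u\ne v$, and we call it $b_v$.

Deleting a maximal family of $q$ quadruples with nonzero coupling leaves either a sum matrix or at most three sites. Thus $k(R)\le4q+3$. ■

**Proof of Lemma 2.** Let $h=\sum_{p<q}\hat\alpha(p,q)x_px_q$ and $t=2+\ln K$. Since $0\le\alpha\le K$ and $\mathbb E\alpha=1$, we have $\|\alpha\|_{t/(t-1)}\le K^{1/t}\le e$. By Hölder's inequality and (F5),
$$\|h\|_2^2=\mathbb E[\alpha h]\le e\|h\|_t\le e(1+\ln K)\|h\|_2.$$
The left side equals $\sum_{p<q}\hat\alpha(p,q)^2$, and the result follows. ■

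**Proof of Lemma 4.** By Corollary 1(b) and (5), there is a number $\Lambda\ge1$, with $\Lambda=O(\lambda^5)$, such that
$$\Pr(J\ne0)\le\Lambda/t\quad\text{in every set of }t\ge4\text{ vertices}. \tag{13}$$
Let $t_0=2\lceil C\Lambda\rceil$, where $C$ is a large absolute constant. We take $g=10t_0$. Sets of fewer than $20t_0$ vertices satisfy the lemma trivially, so we may assume $n\ge20t_0$.

1) Let $x_1,\dots,x_8$ be distinct vertices such that $x_1x_2$ and $x_3x_4$ are edges, while $x_5x_6$ and $x_7x_8$ are not. We claim that some four of them have a nonzero coupling.

Otherwise, the three ways of pairing any four of them contain equally many edges. Then $x_1,\dots,x_4$ form a clique and $x_5,\dots,x_8$ form an independent set. For $1\le i<j\le3$, it follows that
$$r_{x_ix_{i+4}}+r_{x_jx_{j+4}}=r_{x_ix_j}+r_{x_{i+4}x_{j+4}}=1.$$
Adding these three equations makes an even number equal to 3, a contradiction.

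2) Suppose a set of $t_0$ vertices has edge density between $1/100$ and $99/100$. Eight distinct random vertices from it have the pattern of step 1 with probability at least $(1/100-O(1/t_0))^4$. Hence $\Pr(J\ne0)$ is at least a positive absolute constant. This contradicts (13) when $C$ is large.

Exchanging one vertex changes the density by at most $2/t_0$. Therefore the densities of the sets of size $t_0$ are either all below $1/100$ or all above $99/100$. After complementing $H$ if necessary, they are all below $1/100$.

3) Let $X$ have $t\ge20t_0$ vertices. Call a vertex of $X$ *high* if it has more than $t/10$ neighbors in $X$. Suppose there are $t_0/2$ high vertices. Each has at least $3t/40$ neighbors in the rest of $X$. Adding $t_0/2$ random vertices from the rest gives a set of size $t_0$ with at least $3t_0^2/160$ edges in expectation. This contradicts step 2. Thus fewer than $t_0/2$ vertices are high, and they meet at most $t_0t/2$ edges within $X$.

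Let $e'$ be the number of edges within $X$ that have no high end. For such an edge $uv$, choose a vertex $u'\ne v$ in $X$ that is neither high nor adjacent to $v$. Then choose $v'\in X\setminus\{u,u'\}$ adjacent to neither $u$ nor $u'$. The number of choices is at least
$$\Big(t-\frac{t_0}2-\frac t{10}-1\Big)\Big(t-\frac t5-2\Big)\ge\frac{t^2}2.$$
For each of them, the four vertices are distinct and $J(u,u';v,v')=1$. By (13), $e't^2/2\le\Lambda t^3$, so $e'\le2\Lambda t$. Hence $X$ spans at most $(t_0/2+2\Lambda)t\le gt$ edges. ■
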